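# An Elementary Proof of Asymptotic Normality for a Calibration Metric with Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Yadlowsky, Basu and Tian (2019) estimate the mean squared calibration error of a risk score from censored data, and show that their estimator is asymptotically normal at the $\sqrt n$ rate. Their proof combines a general theorem on semiparametric estimation with two uniform approximation theorems for the conditional Kaplan-Meier estimator. We give a direct proof that needs none of the three. An exact identity eliminates the estimated calibration curve, and second moment calculations handle what remains. The proof covers all square integrable weight functions and a wider range of bandwidths than the original.

## 1. Introduction

A risk score is calibrated if, among patients assigned risk $r$, a fraction $r$ go on to have the event. For an event time $T$, a horizon $t_0$ and a score $R\in[0,1]$, let $\gamma(r)=P(T\le t_0\mid R=r)$. Yadlowsky et al. (2019) measure miscalibration by

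$$\theta=\mathbb E\big[w(R)\{R-\gamma(R)\}^2\big],\tag{1}$$

where $w\ge0$ is a weight function. Their estimator $\widehat\theta$ uses Beran's (1981) conditional Kaplan-Meier estimator twice, once for $\gamma$ and once for the censoring distribution. Their main theorem says that $\sqrt n(\widehat\theta-\theta)$ has a normal limit, although neither curve is estimated at the $\sqrt n$ rate.

The original proof, the only one we know of, checks the four conditions of Newey and McFadden (1994, Theorem 8.1) for a nuisance parameter with three components. It imports uniform convergence rates from Dabrowska (1989) and a uniform almost sure linear representation from Su (2019, Proposition 3).

The closest related work concerns averages of a known function weighted by Beran's estimator. Lopez (2011) obtains an i.i.d. representation using empirical process theory and the expansion of Du and Akritas (2002); see also Lopez et al. (2013, Theorem 3.1). Ausset et al. (2019) linearize a leave-one-out version and derive deviation bounds from concentration inequalities for $U$-processes. Like these authors, we linearize and then average. We show that an expansion in mean square, at one point at a time, is enough, and that it takes only a few lines to prove.

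**Technical Significance** Three observations shorten the argument.

1. The product of the two Kaplan-Meier curves is an ordinary kernel average, so only the censoring curve needs to be studied.
2. After centering at a kernel-smoothed hazard, the error in that curve is a linear term plus a remainder controlled by two variance calculations.
3. Substituting the linear term leaves a single double sum, and one projection of this sum gives both correction terms in the limiting variance.

The ingredients are classical. The product identity underlies the inverse weighting form of the Kaplan-Meier estimator (Satten and Datta, 2001). Martingale methods for conditional hazards appear in McKeague and Utikal (1990) and Li and Doss (1995). The projection is that of Hoeffding (1948), applied to kernel estimators by Powell et al. (1989).

**Clinical Relevance** The trimmed relative weights that Yadlowsky et al. (2019) use for cardiovascular risk scores are neither constant nor continuous. Their proof is written out for an indicator weight, whereas ours treats these weights directly. The wider range of bandwidths also leaves analysts more freedom in how much to undersmooth.

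## 2. Methods

Let $T,C>0$ be the event and censoring times. We observe $n$ independent copies $Z_i$ of $Z=(U,D_T,R)$, where $U=T\wedge C$ and $D_T=\mathbf 1_{\{T<C\}}$. The event status at $t_0$ is known when $D=\mathbf 1_{\{C\ge T\wedge t_0\}}$ equals one.

Write $S(t|r)$, $S_C(t|r)$ and $S_U(t|r)$ for the survival functions of $T$, $C$ and $U$ given $R=r$. Let $\Lambda_T$ and $\Lambda_C$ be the conditional cumulative hazards, and put $G(u,r)=S_C(u\wedge t_0|r)$. Finally, let

$$Y(t)=\mathbf 1_{\{U\ge t\}},\qquad N_T(t)=D_T\mathbf 1_{\{U\le t\}},\qquad N_C(t)=(1-D_T)\mathbf 1_{\{U\le t\}}.$$

### 2.1. Estimator

For a kernel $K$ and a bandwidth $h=a_n$, set $K_h(u)=K(u/h)/h$ and

$$\widehat H(t,r)=\frac1n\sum_jK_h(R_j-r)Y_j(t),\qquad \widehat\Lambda_C(t|r)=\frac1n\sum_jK_h(R_j-r)\int_0^t\frac{\mathrm dN_{C,j}(s)}{\widehat H(s,r)},$$

with $0/0=0$. Define $\widehat\Lambda_T$ in the same way from $N_T$. Beran's estimators are

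$$\widehat S(t|r)=\prod_{s\le t}\{1-\Delta\widehat\Lambda_T(s|r)\},\qquad \widehat G(u,r)=\prod_{s\le u\wedge t_0}\{1-\Delta\widehat\Lambda_C(s|r)\}.$$

With $\widehat\gamma(r)=1-\widehat S(t_0|r)$, the estimator of (1) is

$$\widehat\theta=\frac1n\sum_{i=1}^nw(R_i)\frac{D_i}{\widehat G(U_i,R_i)}\big(R_i-\mathbf 1_{\{T_i\le t_0\}}\big)\{R_i-\widehat\gamma(R_i)\},\tag{2}$$

where terms with $w(R_i)D_i=0$ are zero. We have restored the factor $w(R_i)$, which is missing from the display in the original paper.

In the absence of ties, each observed time $s$ contributes the factor $\widehat H(s+,r)/\widehat H(s,r)$ to exactly one of the two products. These factors telescope, so

$$\widehat S(t|r)\,\widehat G(t,r)=\widehat H(t+,r)/\widehat H(0,r),\qquad t\le t_0.\tag{3}$$

### 2.2. Asymptotic properties

Fix $0<a<b<1$. We keep the assumptions of Yadlowsky et al. (2019), with their numbering.

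**Assumption 1** *$T$ and $C$ are independent given $R$.*

**Assumption 2** *On $[a,b]$, the density $p$ of $R$ is twice differentiable and bounded away from zero and infinity.*

**Assumption 3** *On $[0,t_0]\times[a,b]$, the functions $S$ and $S_C$ are twice differentiable with bounded derivatives.*

**Assumption 4** *$S_C(t_0|r)$ is bounded away from zero.*

**Assumption 5** *$K$ is a symmetric, twice differentiable probability density, supported in $[-1,1]$ and bounded by $K_0$.*

**Assumption 6** *For some $\delta>0$, the weight $w$ vanishes outside $J=[a+\delta,b-\delta]$, and $\mathbb E[w(R)^2]<\infty$.*

Assumption 6 spells out two conventions that the original leaves implicit: no weight is placed outside $[a,b]$, and the weight has a second moment, as every bounded weight does.

We must also rule out division by zero in (2). For this we ask that

$$\text{either}\quad K(0)>0,\qquad\text{or}\quad\gamma(r)<1\ \text{ for all }r\in J.\tag{4}$$

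The first alternative holds for all the usual kernels, including the quartic kernel of the original paper, so for these nothing is added to Assumptions 1–6. The original proof tacitly uses the second alternative, through Assumption SP3 of Su (2019). Section 3 shows that when both fail, $\widehat\theta$ can be undefined with probability tending to one.

**Theorem 1** *Let Assumptions 1–6 and (4) hold. If $\sqrt n\,a_n^2\to0$ and $\sqrt n\,a_n/\log n\to\infty$, then*

$$\sqrt n(\widehat\theta-\theta)\xrightarrow{d}\mathsf N(0,\sigma^2),\qquad\sigma^2=\operatorname{Var}\big(w(R)\{s_1(Z)+s_2(Z)+s_3(Z)\}\big),$$

*where*

$$\begin{aligned}
s_1(Z)&=\frac{D}{G(U,R)}\big(R-\mathbf 1_{\{T\le t_0\}}\big)\{R-\gamma(R)\},\\
s_2(Z)&=\{\gamma(R)-R\}\{1-\gamma(R)\}\left(\frac{D\mathbf 1_{\{U\le t_0\}}}{S_U(U|R)}-\int_0^{U\wedge t_0}\frac{\mathrm d\Lambda_T(s|R)}{S_U(s|R)}\right),\\
s_3(Z)&=\{R-\gamma(R)\}\int_0^{t_0}\frac{R-P(T\le t_0\mid T\ge s,R)}{S_C(s|R)}\,\{\mathrm dN_C(s)-Y(s)\,\mathrm d\Lambda_C(s|R)\}.
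\end{aligned}$$

We prove the theorem in Appendix A.

The original theorem assumes $\sqrt n\,a_n^2\to0$ and $na_n^3/|\log a_n|\to\infty$. The second condition forces $a_n\ge n^{-1/3}$ for large $n$, and so implies ours. For $a_n=n^{-\kappa}$, the admissible range grows from $1/4<\kappa<1/3$ to $1/4<\kappa<1/2$.

## 3. A Degenerate Example

This example explains (4) and is not used in the proof. Let $R$, $T$ and $C$ be independent, with $R$ uniform on $[0,1]$, $C$ standard exponential, and $P(T>t)=(1-t)^5$ on $[0,1]$. Take $t_0=1$, $w=\mathbf 1_{[1/4,3/4]}$, $a_n=n^{-3/10}$, and $K(u)\propto u^2(1-u^2)^3$ on $[-1,1]$. Assumptions 1–6 and the original bandwidth conditions hold.

Place $\lfloor1/(8a_n)\rfloor$ disjoint intervals of length $4a_n$ in $[1/4,3/4]$. With probability tending to one, each contains at least two scores, and every $U_j$ is at most $1-n^{-1/4}$. Condition on the $U_j$ and on which interval contains each score. Subjects are then censored independently, with probabilities $(1-U_j)/(6-U_j)\in[n^{-1/4}/6,\,1/6]$.

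In a given interval, let $i$ and $j$ have the largest and second largest observed times. With probability at least $n^{-1/4}/30$, subject $i$ is uncensored, $j$ is censored, $R_i$ lies in the middle half of the interval, and $0<|R_j-R_i|<a_n$. Since $K(0)=0$, subject $j$ then carries all the weight at risk at time $U_j$, so $\widehat G(U_i,R_i)=0$ while $D_i=1$. There are of order $n^{3/10}$ independent trials, so this happens in some interval with probability tending to one.

## 4. Discussion

The estimator evaluates the fitted curves only at the observations and then averages. It therefore suffices to bound the expected error in one summand, which is why uniform expansions can be avoided. Identity (3) also means that we never need the hazard of $T$ to be bounded.

Like the original theorem, Theorem 1 concerns the estimator (2). We have not treated its cross-fitted variant or the estimation of $\sigma^2$. When $\theta=0$ we have $\sigma^2=0$, and a nondegenerate limit would require a different scaling.

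## Appendix A. Proof of Theorem 1

Throughout, $n$ is large, and the constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, the time or the subject. Let $\lambda=\partial_t\Lambda_C$ and $H(t,r)=p(r)S(t|r)G(t,r)$. By Assumptions 2–4, on $[0,t_0]\times[a,b]$ the functions $p$, $G$ and $\lambda$ are bounded and Lipschitz in $r$, the derivatives $\partial_r^2\Lambda_C$ and $\partial_r^2S_U$ are bounded, and $H\asymp S$.

When considering subject $i$, we take $r=R_i\in J$, write $K_j=K_h(R_j-r)$, and omit the argument $r$. We write $\mathbb E_i$ for expectation given $Z_i$, and $\|\cdot\|$ for the corresponding $L^2$ norm. Times may depend on $Z_i$.

We use two textbook facts.

* *Bernstein's inequality.* If $X$ is a sum of independent variables in $[0,c]$, then $P(|X-\mathbb EX|\ge y)\le2\exp[-y^2/\{2c(\mathbb EX+y)\}]$.
* *The martingale isometry* (Fleming and Harrington, 1991, Chapters 1–2). Let $\mathrm dM_j=\mathrm dN_{C,j}-Y_j\lambda(\cdot|R_j)\,\mathrm ds$. Use the filtration generated by the observed histories, with $Z_i$ and all the scores known at time zero. Under Assumption 1, for bounded predictable $q_j$, the sum $\sum_{j\ne i}\int_0^tq_j\,\mathrm dM_j$ has conditional mean zero and second moment $\mathbb E_i\sum_{j\ne i}\int_0^tq_j^2Y_j\lambda(s|R_j)\,\mathrm ds$.

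Set

$$m=nh,\qquad\rho=h^2+\frac1m,\qquad\eta=n^{-1/4}\Big(h^2+\frac{\log n}{m}\Big)^{1/2},\qquad f(x)=\frac{h^2}{\sqrt x}+\frac{\sqrt{\rho/m}}{x}.$$

The bandwidth conditions give $\rho=o(\eta)$, $\eta=o(n^{-1/2})$ and $m\eta/\log n\to\infty$. Hence $1/(mx)\le f(x)\le2\rho/x\le1$ for $\eta\le x\le1$, and

$$\int_0^1f(x\vee\eta)\,\mathrm dx\lesssim h^2+\Big(\sqrt{h/n}+\frac1m\Big)\log n=o(n^{-1/2}).\tag{5}$$

We work up to the time $\tau=\tau(r)=\max\{t\le t_0:S(t|r)\ge\eta\}$. Given $R=r$, the variable $S(T\wedge\tau)$ is distributed as the maximum of $S(\tau)$ and a uniform variable on $[0,1]$. Since $U\le T$, every decreasing $\psi\ge0$ satisfies

$$\mathbb E\big[\psi\{S(U\wedge\tau)\}\mid R=r\big]\le\int_0^1\psi(x\vee\eta)\,\mathrm dx.\tag{6}$$

In the case covered by the original proof, where $\gamma<1$ on $J$, we simply have $\tau=t_0$. Every power of $S$ in the bounds below can then be read as a constant, and $f$ as $\rho$.

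**Controlling the risk sets** For $|u|\le\delta$, we have $0\le S(t|r+u)\le S(t)+u\,\partial_rS(t)+O(u^2)$. Taking $u=\pm\delta\sqrt{S(t)}$ gives Glaeser's (1963) inequality $|\partial_rS|\lesssim\sqrt S$. Since $h^2=o(\eta)$, Taylor's theorem now yields

$$\left|\frac{H(t,r')}{H(t)}-1\right|\lesssim\frac h{\sqrt{S(t)}}=o(1)\qquad\text{for }t\le\tau,\ |r'-r|\le h.\tag{7}$$

**Lemma 1** *Let $\beta(t)=\widehat H(t)/H(t)-1$. Then $\|\beta(t)\|^2\lesssim\rho/S(t)$ for $t\le\tau$. Moreover, for some constant $c_0$, the event*

$$\Omega_i=\big\{H/2\le\widehat H\le2H\text{ on }[0,\tau],\ \ \widehat\Lambda_C(\tau)\le c_0\big\}$$

*has probability at least $1-n^{-2}$ given $Z_i$.*

**Proof** Given $Z_i$, the ratio $\widehat H(t)/H(t)$ is a sum of independent nonnegative terms of size $O(1/\{mS(t)\})$. By (7), its mean is $1+O(h/\sqrt{S(t)}+1/\{mS(t)\})=1+o(1)$. Its variance is therefore $O(1/\{mS(t)\})$, which proves the first claim.

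Split $[0,\tau]$ into $O(\log n)$ intervals, on each of which $H$ falls by a factor of at most $3/2$. Since $m\eta/\log n\to\infty$, Bernstein's inequality gives $|\beta|\le1/4$ at all the endpoints, except with probability $o(n^{-2})$. Monotonicity then gives $H/2\le\widehat H\le2H$ throughout.

In that case $\widehat\Lambda_C(\tau)\le2n^{-1}\sum_jK_j\int_0^\tau\mathrm dN_{C,j}/H$. This sum has independent terms of size $O(1/(m\eta))$ and, by (7), a bounded mean. Bernstein's inequality bounds it in the same way. ■

**Expanding the censoring curve** Define

$$\alpha(t)=\log\frac{G(t)}{\widehat G(t)},\qquad L(t)=\frac1n\sum_{j\ne i}K_j\int_0^t\frac{\mathrm dM_j}{H}.$$

**Lemma 2** *Let $t\le\tau$ and $x=S(t)$. Then $\alpha(t)=O(1)$ on $\Omega_i$, and*

$$\|\mathbf 1_{\Omega_i}\{\alpha(t)-L(t)\}\|\lesssim f(x),\qquad\|\mathbf 1_{\Omega_i}\alpha(t)\|^2\lesssim f(x).$$

**Proof** On $\Omega_i$, the jumps of $\widehat\Lambda_C$ in $[0,t]$ are $O(1/(mx))=o(1)$, and their sum is at most $c_0$. Thus $-\log\widehat G(t)=\widehat\Lambda_C(t)+O(1/(mx))$, and $\alpha(t)$ is bounded. Put

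$$\bar\lambda(s)=\int K(u)\lambda(s|r+hu)\,\mathrm du,\qquad B(s)=\frac1n\sum_{j\ne i}K_jY_j(s)\{\lambda(s|R_j)-\bar\lambda(s)\}.$$

By the symmetry of $K$,

$$\int_0^t\bar\lambda\,\mathrm ds=\int K(u)\Lambda_C(t|r+hu)\,\mathrm du=-\log G(t)+O(h^2).$$

Subtract this from $\widehat\Lambda_C(t)$. Subject $i$ contributes $O(1/(mx))$, so on $\Omega_i$,

$$\alpha(t)-L(t)=\frac1n\sum_{j\ne i}K_j\int_0^t\Big(\frac1{\widehat H}-\frac1H\Big)\mathrm dM_j+\int_0^t\frac B{\widehat H}\,\mathrm ds+O\Big(h^2+\frac1{mx}\Big).\tag{8}$$

In the first term, insert the predictable indicator of $\{\widehat H(s)\ge H(s)/2\}$, which changes nothing on $\Omega_i$. Since $n^{-2}\sum_jK_j^2Y_j\lesssim\widehat H/m$, the isometry bounds the resulting second moment by a constant times

$$\frac1{mx}\int_0^t\|\beta(s)\|^2\,\mathrm ds\lesssim\frac\rho{mx^2}\le f(x)^2.$$

For the second term, the definition of $\bar\lambda$ lets us subtract $H(s)$ inside the mean:

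$$\mathbb E_iB(s)=\frac{n-1}n\int K(u)\{H(s,r+hu)-H(s)\}\{\lambda(s|r+hu)-\bar\lambda(s)\}\,\mathrm du.$$

The two factors in braces are $O(h\sqrt{S(s)})$ and $O(h)$. The conditional variance of $B(s)$ is $O(h^2S(s)/m)$. Hence $\|B(s)/H(s)\|\lesssim(h^2+h/\sqrt m)/\sqrt x\le f(x)$ for $s\le t$. Together with (8), this proves the first bound.

The isometry also gives $\|L(t)\|^2\lesssim1/(mx)\le f(x)$. The second bound follows because $f(x)\le1$. ■

Call identically distributed errors $e_i$, vanishing when $R_i\notin J$, *negligible* if $\mathbb E[\mathbf 1_{\Omega_i}|e_i|]=o(n^{-1/2})$. By Lemma 1 and Markov's inequality, their average is then $o_P(n^{-1/2})$.

**Stopping at $\tau$** Let $\mu(r)=r-\gamma(r)$ and $g(Z)=D(R-\mathbf 1_{\{T\le t_0\}})/G(U,R)$, so that $s_1=g\mu$. Then $\widehat\theta=n^{-1}\sum_i\Theta_i(t_0)$, where

$$\Theta_i(t)=w(r)g(Z_i)\,e^{\alpha(U_i\wedge t)}\{\mu+\widehat S(t)-S(t)\}.$$

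By (3), almost surely on $\Omega_i$,

$$\widehat S(\tau)=S(\tau)\,e^{\alpha(\tau)}\,\frac{1+\beta(\tau)}{1+\beta(0)}.\tag{9}$$

We claim that $\Theta_i(t_0)-\Theta_i(\tau)$ is negligible. There is nothing to prove unless $\tau<t_0$. In that case $S(\tau)=\eta$, and $K(0)>0$ by (4). On $\Omega_i$, (9) gives $\widehat S(t_0)\le\widehat S(\tau)\lesssim\eta$, so

$$|\Theta_i(t_0)-\Theta_i(\tau)|\lesssim w(r)\Big[\eta+\mathbf 1_{\{U_i>\tau\}}\{1+D_i/\widehat G(U_i)\}\Big].$$

As $P(U_i>\tau\mid R_i)\le\eta$, it suffices to show that $\mathbb E_i[1/\widehat G(U_i)]\lesssim1$ when $D_i=1$.

Up to time $U_i\wedge t_0$, subject $i$ is at risk and uncensored. A censoring of $j\ne i$ multiplies $X=1/\widehat G$ by

$$1+\frac{K_j}{n\widehat H-K_j}\le1+c_1\frac{K_j}{n\widehat H},\qquad c_1=1+\frac{K_0}{K(0)},$$

because $n\widehat H-K_j\ge K(0)/h$. In particular, $X$ is bounded on this time interval for each $n$. Since $\sum_jK_jY_j/(n\widehat H)=1$, taking expectations gives $\mathbb E_iX(t)\le1+c_1(\sup\lambda)\int_0^t\mathbb E_iX(s)\,\mathrm ds$. Gronwall's inequality proves the claim.

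**Linearizing** Insert (9) into $\Theta_i(\tau)$. On $\Omega_i$, the values of $\alpha$ and $\beta$ are bounded and $1+\beta(0)\ge1/2$. Taylor's theorem gives

$$\begin{aligned}\Theta_i(\tau)={}&w(r)g(Z_i)\Big[\mu+\mu\,\alpha(U_i\wedge\tau)+S(\tau)\{\alpha(\tau)+\beta(\tau)-\beta(0)\}\Big]\\&+w(r)\,O\Big(\alpha(U_i\wedge\tau)^2+S(\tau)\{\alpha(\tau)^2+\beta(\tau)^2+\beta(0)^2\}\Big).\end{aligned}$$

Here

$$S(\tau)\{\beta(\tau)-\beta(0)\}=\frac1{np(r)}\sum_jK_j\Big\{\frac{Y_j(\tau)}{G(\tau)}-S(\tau)\Big\}.$$

Drop the Taylor remainder, replace $\alpha$ by $L$, and drop the term $j=i$ from the last sum. By Lemmas 1 and 2, the resulting error $e_i$ satisfies

$$\mathbb E_i[\mathbf 1_{\Omega_i}|e_i|]\lesssim w(r)\big[f\{S(U_i\wedge\tau)\}+\rho\big].$$

It is negligible by (5) and (6). Therefore

$$\widehat\theta=\frac1n\sum_iw(R_i)s_1(Z_i)+\frac1{n^2}\sum_{i\ne j}v(Z_i,Z_j)+o_P(n^{-1/2}),\tag{10}$$

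where $v=0$ if $R_i\notin J$, and otherwise, with $r=R_i$,

$$v(Z_i,Z_j)=\frac{w(r)}{p(r)}K_j\,g(Z_i)\{\mu\,\xi_j(U_i\wedge\tau)+\zeta_j\},$$

$$\xi_j(t)=\int_0^t\frac{\mathrm dM_j}{SG},\qquad\zeta_j=S(\tau)\xi_j(\tau)+\frac{Y_j(\tau)}{G(\tau)}-S(\tau).$$

**Projecting the double sum** The total variation of $M_j$ on $[0,t_0]$ is bounded, so $|\xi_j(t)|\lesssim1/S(t)$ and $|\zeta_j|\lesssim1$. Applying (6) with $\psi(x)=x^{-2}$ gives $\mathbb Ev^2\lesssim1/(h\eta)=o(n)$.

Let $v_1(Z_i)=\mathbb E[v\mid Z_i]$ and $v_2(Z_j)=\mathbb E[v\mid Z_j]$. The variables $v(Z_i,Z_j)-v_1(Z_i)-v_2(Z_j)+\mathbb Ev$ have mean zero given either argument, so those belonging to different unordered pairs are uncorrelated. Their sum, divided by $n^2$, has second moment at most $2\mathbb Ev^2/n^2=o(1/n)$.

The terms $\xi_j$ have mean zero given $Z_i$ and $R_j$. Hence

$$v_1(Z_i)=\frac{w(r)g(Z_i)}{p(r)G(\tau)}\int K(u)\,p(r+hu)\{S_U(\tau|r+hu)-S_U(\tau|r)\}\,\mathrm du=w(r)\,O(h^2),$$

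by the symmetry of $K$. Since $h^2=o(n^{-1/2})$, it follows that

$$\frac1{n^2}\sum_{i\ne j}v(Z_i,Z_j)=\frac{n-1}{n^2}\sum_j\{v_2(Z_j)-\mathbb Ev_2\}+o_P(n^{-1/2}),\qquad\mathbb Ev_2=\mathbb Ev_1\to0.\tag{11}$$

**Identifying the limit** It remains to show that $v_2\to w(s_2+s_3)$ in $L^2$. For $s\le t_0$, the identity $\mathbb E[D\mid T,R]=G(T,R)$ gives

$$\mathbb E[g(Z)Y(s)\mid R=r]=(r-1)S(s)+S(t_0).$$

At $s=0$ this equals $\mu(r)$, which shows in particular that $\mathbb E[ws_1]=\theta$. Integrating over $Z_i$, we obtain

$$v_2(Z_j)=\int K(u)\,w(R_j+hu)\,\phi_n(Z_j,R_j+hu)\,\mathrm du,$$

where $\phi_n(Z_j,r)=0$ for $r\notin J$, and otherwise

$$\phi_n(Z_j,r)=\mu\,\zeta_j+\mu\int_0^\tau\frac{r-1+S(t_0)/S(s)}{G(s)}\,\mathrm dM_j(s).\tag{12}$$

Only $R_j\in[a,b]$ contributes to $v_2$, and there $\phi_n$ is uniformly bounded.

Fix $u$ and an observation $Z_j$ with $R_j$ in the interior of $J$, and let $r=R_j+hu$. Almost surely $S(U_j\wedge t_0|R_j)>0$, so for large $n$ either $\tau(r)=t_0$ or $\tau(r)>U_j$. We may then replace $\tau$ by $t_0$ in both integrals against $M_j$ and in $Y_j(\tau)/G(\tau)$. Also, $S(\tau|r)=S(t_0|r)\vee\eta\to S(t_0|R_j)$. By continuity, the second term of (12) tends to $s_3(Z_j)$, and the first tends to

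$$\mu\Big\{S(t_0)\int_0^{t_0}\frac{\mathrm dM_j}{S_U}+\frac{Y_j(t_0)}{G(t_0)}-S(t_0)\Big\}\quad\text{at }r=R_j.\tag{13}$$

We identify (13) by a calculation familiar from inverse probability weighting (Robins and Rotnitzky, 1992). Since $\mathrm d(1/S_U)=(\mathrm d\Lambda_T+\mathrm d\Lambda_C)/S_U$, almost surely

$$\int_0^{t_0}\frac{\mathrm dM_j}{S_U}+\left(\frac{D_j\mathbf 1_{\{U_j\le t_0\}}}{S_U(U_j)}-\int_0^{U_j\wedge t_0}\frac{\mathrm d\Lambda_T}{S_U}\right)=\frac{\mathbf 1_{\{U_j\le t_0\}}}{S_U(U_j)}-\frac1{S_U(U_j\wedge t_0)}+1=1-\frac{Y_j(t_0)}{S_U(t_0)}.$$

Multiplying by $\mu S(t_0)$ shows that (13) equals $s_2(Z_j)$. If $S(t_0)=0$, both vanish almost surely.

By Assumptions 2 and 6, $w\in L^2(\mathbb R)$ and $p$ is bounded on $[a,b]$. Translation is continuous in $L^2(\mathbb R)$, so replacing $w(R_j+hu)$ by $w(R_j)$ changes $v_2$ by $o(1)$ in $L^2$. Dominated convergence then gives $v_2\to w(s_2+s_3)$ in $L^2$. By (11), this limit has mean zero.

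Replacing $v_2$ by its limit changes the centered sum in (11) by a term of variance $o(1/n)$. Thus (10) becomes

$$\widehat\theta=\frac1n\sum_{i=1}^nw(R_i)\{s_1(Z_i)+s_2(Z_i)+s_3(Z_i)\}+o_P(n^{-1/2}).$$

The summands are i.i.d. with mean $\theta$ and finite variance $\sigma^2$, so the central limit theorem completes the proof. ■
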